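# The Perceptron Algorithm: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sundgot and Gulliksen proved an explicit bound on the vectors produced by the perceptron algorithm, valid whether or not the given inequalities have a solution. We derive this Boundedness Theorem, with the same constants, from one lemma whose proof needs only the theorem of Pythagoras and the Cauchy-Schwarz inequality. We also give a short proof, again with the same constants, of their theorem that the number of iterations can be hyperexponential in the dimension.

## 1 Introduction

Let $V$ be a finite subset of $R^n$. The perceptron algorithm of [Rosenblatt, 1962] looks for a vector $x$ such that

$$vx>0\qquad\text{for } v\in V. \tag{1}$$

Such an $x$ is a *separating vector*, and $V$ is *separable* if it has one. An iteration consists in adding to the current $x$ some $v$ whose inequality in (1) fails. The possible runs are therefore the following sequences.

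**DEFINITION 1.** *A finite or infinite sequence $x_{(0)},x_{(1)},\ldots$ in $R^n$ is a $V$-chain if each difference $v_{(i)}=x_{(i+1)}-x_{(i)}$ belongs to $V$ and satisfies $x_{(i)}v_{(i)}\le 0$.*

For separable $V$, we write $i_{\min}(V)$ and $i_{\max}(V)$ for the number of iterations in a shortest and a longest run from $0$ to a separating vector. A vector $\pm(u,1)$ is *binary* if $u\in\{0,1\}^{n-1}$, and *bipolar* if $u\in\{-1,1\}^{n-1}$. The same words are used for sets of such vectors.

There are three theorems in [Sundgot and Gulliksen], and we prove each at full strength. Section 2 treats the upper bound of $i_{\max}$ (their Theorem 5). The argument there is classical and is included for completeness.

Section 3 treats the hyperexponential lower bound of $i_{\min}$ (their Theorem 8). We keep their two ideas, which are to multiply by $k$ by means of a Hadamard matrix and to choose signs so that a certain vector becomes long. Their block matrix inversion is replaced by one substitution, and their repeated sign changes by the choice of a longest vector in a polytope. The more elaborate constructions of [Håstad, 1994] and [Alon and Vu, 1997] give asymptotically larger weights. We neither use nor reprove those results.

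Our main contribution is the proof in section 4 of the Boundedness Theorem (their Theorem 9). That $V$-chains are bounded goes back to [Minsky and Papert, 1969] and [Block and Levin, 1970]. Sundgot and Gulliksen obtained explicit constants by showing that a certain convex set is invariant. This takes four lemmas, three differentiations and two long chains of estimates. Explicit bounds for a wider class of methods were derived in [Amaldi and Hauser, 2005] from gauges of intersections of cylinders. More recently, [Czerwiński et al., 2026] bound chains whose steps are scaled unit vectors, and [Harks, 2026] constructs invariant polytopes for greedy choices of $v$. We know of no proof of the bound (7) below other than the original one. (For Amaldi and Hauser we rely on the abstract and on the account given by Harks, and for Czerwiński et al. on their stated results.)

We show that a maximum of finitely many quadratic functions, one for each subspace spanned by vectors of $V$, never increases along a $V$-chain. Its sublevel sets are invariant sets already found by Sundgot and Gulliksen. What is new, as far as we know, is the verification: we take a subspace that attains the maximum and compare it with two others. There is no induction on the dimension, no convexity or compactness argument, and no calculus. Section 4 can be read independently of sections 2 and 3.

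| SYMBOL | DESCRIPTION |
|---|---|
| $uv$ | the inner product of $u$ and $v$. |
| $E_k$ | the vector of $k$ ones. |
| $I_k$, $A^t$ | the identity matrix of order $k$, and the transpose of $A$. |
| $\text{Span}(W)$ | the linear span of $W$, with $\text{Span}(\emptyset)=\{0\}$. |
| $\text{proj}(x,G)$ | the point of the subspace $G$ nearest to $x$. |
| $\text{dist}(x,G)$ | the length of $x-\text{proj}(x,G)$. |
| $\angle(v,G)$ | for $v\ne0$, the angle in $[0,\pi/2]$ with sine $\text{dist}(v,G)/\Vert v\Vert$. |

## 2 Upper bound of $i_{\max}$

This section combines the convergence proof of [Novikoff, 1962] with the determinant estimate of [Muroga et al., 1961]. A separable $V$ has a vector $Y$ with $vY\ge1$ for all $v\in V$. Along a $V$-chain from $0$ we have $x_{(i)}Y\ge i$ and $\|x_{(i)}\|^2\le i\max_{v\in V} vv$. By the Cauchy-Schwarz inequality,

$$i\le \|Y\|^2\max_{v\in V} vv. \tag{2}$$

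In particular every run from $0$ terminates.

**THEOREM 2.** *Let $V\subset R^n$ be separable, $n\ge2$. Then $i_{\max}\le n^{n+2}\le n^5(n-1)^{n-1}$ if $V$ is binary, and $i_{\max}\le n^{n+2}/4^{n-1}\le n^4(\frac{n-1}{4})^{n-1}$ if $V$ is bipolar.*

*Proof.* Adjoining a vector outside $\text{Span}(V)$ preserves separability and all chains. The vectors of either type span $R^n$, so we may assume that $V$ does. The nonempty polyhedron $\{y: vy\ge1\text{ for }v\in V\}$ then has a vertex $Y$, and $AY^t=E_n^t$ for an invertible matrix $A$ with rows in $V$. By Cramer's rule and Hadamard's inequality, each component of $Y$ has absolute value at most $n^{n/2}/|\det A|$. So (2) gives $i_{\max}\le n^{n+2}/(\det A)^2$.

The determinant is a nonzero integer. In the bipolar case it is divisible by $2^{n-1}$, because all rows are congruent modulo 2. Finally $(\frac{n}{n-1})^{n-1}\le n$, whence $n^{n+2}\le n^4(n-1)^{n-1}$. □

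## 3 Lower bound of $i_{\min}$

In this section we first reduce the problem to finding a long vector that has small inner products with a spanning set. We then obtain such a vector by solving a linear system.

**LEMMA 3.** *Let $U=-U$ be a finite set of integer vectors spanning $R^n$, and suppose that $vz\le1$ for all $v\in U$. Then $U$ has a separable subset $V$ with $i_{\min}(V)\ge\|z\|^2$.*

*Proof.* The set $P=\{y: vy\le1\text{ for }v\in U\}$ is compact and contains $z$. Let $Y$ be a longest vector in $P$, and put $V=\{v\in U: vY=1\}$. Then $Y$ separates $V$.

Suppose that a run from $0$ stops at $x$ after $i$ iterations. Then $xY=i$. Since $x$ is an integer separating vector, $v(x-Y)\ge0$ for $v\in V$. The other inequalities defining $P$ are strict at $Y$, so $Y-t(x-Y)\in P$ for small $t>0$. This vector is no longer than $Y$, which forces $(x-Y)Y\ge0$. Hence $i=xY\ge\|Y\|^2\ge\|z\|^2$. □

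**LEMMA 4.** *Let $k=2^l$, $l\ge0$. There is a linear system in $4k-1$ unknowns, with all coefficients and right hand sides in $\{0,1\}$, which has exactly one solution, and this solution has a component equal to $k^k$.*

*Proof.* Let $H=(h_{ij})$ be Sylvester's Hadamard matrix of order $k$, obtained from $[1]$ by repeating the step $H\mapsto\begin{bmatrix}H&H\\H&-H\end{bmatrix}$. It satisfies $H^tH=kI_k$, and its first row and column consist of ones. In the unknowns $a_1,\ldots,a_{k+1},b_1,\ldots,b_k$ consider the equations

$$a_1=1,\qquad b_i+\sum_{j=1}^k h_{ij}a_j=0,\qquad a_{i+1}+\sum_{j=1}^k h_{ji}b_j=0\qquad(1\le i\le k). \tag{3}$$

Substituting the middle group into the last turns the last into $a_{i+1}=ka_i$. So (3) has exactly one solution, and $a_{k+1}=k^k$.

Only $a_2,\ldots,a_k$ and $b_2,\ldots,b_k$ occur with coefficient $-1$. For each such unknown $s$, introduce an unknown $\bar s$ and the equation $s+\bar s=0$, and write $\bar s$ for $-s$ in (3). There are now $(2k+1)+2(k-1)=4k-1$ unknowns. □

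**THEOREM 5.** *For every $n=4\cdot2^l$, $l\ge0$, there are separable subsets $V'$ and $V''$ of $R^n$, the first binary and the second bipolar, with*

$$i_{\min}(V')\ge4\left(\frac n4\right)^{n/2},\qquad i_{\min}(V'')\ge\left(\frac n4\right)^{n/2}. \tag{4}$$

*Proof.* Put $k=n/4$ and $E=E_{n-1}$. Let $y\in R^{n-1}$ be the solution in Lemma 4, and let $S\subset\{0,1\}^{n-1}$ consist of $0$ and the coefficient vectors of the equations. As the solution is unique, $S$ spans $R^{n-1}$. Since also $0\in S$, each of the sets

$$U'=\{\pm(u,1):u\in S\},\qquad U''=\{\pm(2u-E,1):u\in S\}$$

spans $R^n$. The first is binary and the second is bipolar. For $u\in S$ we have $uy\in\{0,1\}$, so

$$(u,1)(2y,-1)=(2u-E,1)(y,Ey-1)=2uy-1=\pm1. \tag{5}$$

Apply Lemma 3 to $U'$ with $z=(2y,-1)$, and to $U''$ with $z=(y,Ey-1)$. Since $\|y\|^2\ge k^{2k}=(n/4)^{n/2}$, we get (4). □

## 4 Boundedness Theorem

In this section neither the separability of $V$ nor the condition $x_{(0)}=0$ is required.

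**THEOREM 6 (Boundedness Theorem).** *Suppose that the finite set $V$ spans $R^n$. For $1\le m\le n-1$, denote by $\Psi_m$ the least value of $\angle(v_0,\text{Span}(v_1,\ldots,v_m))$ for linearly independent $v_0,\ldots,v_m\in V$. Put $K_0=0$, $K_1=\max_{v\in V}\|v\|$ and*

$$K_{m+1}=\frac{\sqrt{K_1^2+2\cos(\Psi_m)K_1K_m+K_m^2}}{\sin(\Psi_m)}\qquad(1\le m\le n-1). \tag{6}$$

*Then every term of every $V$-chain satisfies*

$$\|x_{(i)}\|\le\begin{cases}K_n&\text{if }\|x_{(0)}\|\le(K_n^2-K_{n-1}^2)^{1/2},\\[2pt] (\|x_{(0)}\|^2+K_{n-1}^2)^{1/2}&\text{otherwise.}\end{cases} \tag{7}$$

*Consequently $\|x_{(i)}\|\le\|x_{(0)}\|+K_n$.*

We first rewrite the recursion. Put $\Psi_0=\pi/2$. For $0\le m\le n-1$ we have

$$K_{m+1}^2-K_m^2=D_m^2,\qquad\text{where}\quad D_m=\frac{K_1+K_m\cos(\Psi_m)}{\sin(\Psi_m)}>0. \tag{8}$$

This is trivial for $m=0$, and otherwise follows by squaring (6). In particular $K_0<K_1<\cdots<K_n$.

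By a *flat* we mean a subspace spanned by a subset of $V$. There are finitely many flats, among them $\{0\}$ and $R^n$. For $x\in R^n$ and a flat $G$, define

$$F(x,G)=\text{dist}(x,G)^2+K_{\dim G}^2,\qquad F(x)=\max_G F(x,G).$$

**LEMMA 7.** *If $v\in V$ and $xv\le0$, then $F(x+v)\le F(x)$.*

*Proof of Theorem 6 assuming Lemma 7.* We have $F(x,\{0\})=\|x\|^2$ and $F(x,R^n)=K_n^2$, while $F(x,G)\le\|x\|^2+K_{n-1}^2$ for every flat $G\ne R^n$. Therefore

$$\|x_{(i)}\|^2\le F(x_{(i)})\le F(x_{(0)})\le\max\{K_n^2,\ \|x_{(0)}\|^2+K_{n-1}^2\}.$$

This is (7). The last assertion follows because $K_{n-1}<K_n$. □

*Proof of Lemma 7.* Put $y=x+v$. Among the flats $G$ with $F(y,G)=F(y)$, choose one whose dimension $m$ is largest. It is enough to show that

$$\text{dist}(y,G)\le\text{dist}(x,G), \tag{9}$$

for then $F(y)=F(y,G)\le F(x,G)\le F(x)$.

If $v\in G$, the two distances are equal. So let $v\notin G$. Then $G'=\text{Span}(G\cup\{v\})$ is a flat of dimension $m+1$. Since $G$ has a basis in $V$, we have $\angle(v,G)\ge\Psi_m$. Thus $v=q+se$, where $q\in G$, $e$ is a unit vector orthogonal to $G$, and

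$$\|q\|\le\|v\|\cos(\Psi_m),\qquad s\ge\|v\|\sin(\Psi_m)>0.$$

Let $p=\text{proj}(y,G)$ and $r=ye$. We compare $G$ with the flats $\{0\}$ and $G'$. The choice of $G$, the theorem of Pythagoras and (8) give

$$\begin{aligned}0&\le F(y,G)-F(y,\{0\})=K_m^2-\|p\|^2,\\ 0&<F(y,G)-F(y,G')=r^2-D_m^2.\end{aligned}$$

Hence $\|p\|\le K_m$ and $|r|>D_m$. If $r>D_m$, then

$$yv=rs+pq>\|v\|\big(D_m\sin(\Psi_m)-K_m\cos(\Psi_m)\big)=\|v\|K_1\ge vv,$$

contrary to $yv-vv=xv\le0$. So $r<0$. Since $x-\text{proj}(x,G)=(y-p)-se$, it follows that

$$\text{dist}(x,G)^2=\text{dist}(y,G)^2-2rs+s^2>\text{dist}(y,G)^2,$$

which proves (9). □

The proof of Theorem 6 is now complete.

**Remark.** For $C\ge K_n$, the set $\{x:F(x)\le C^2\}$ is the set $\mathcal B$ in Lemma 10 of [Sundgot and Gulliksen], formed with the constants $K_0,\ldots,K_{n-1},C$. The quantity $D_m$ and the passage from $G$ to $G'$ also occur in their proof. They start from a violated constraint of $\mathcal B$, and must then adjust it and distinguish several cases. We start from a maximizing flat, for which the two estimates $\|p\|\le K_m$ and $|r|>D_m$ hold automatically.

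The theorem also covers steps of variable length. For $x_{(0)}=0$, the following is the bound of [Czerwiński et al., 2026].

**COROLLARY 8.** *Let $V$ be a finite set of unit vectors spanning $R^n$, $n\ge2$, and put $\delta=\min_m\sin(\Psi_m)$. Suppose that $x_{(i+1)}=x_{(i)}+t_iv_{(i)}$, where $v_{(i)}\in V$, $|t_i|\le1$ and $x_{(i)}(t_iv_{(i)})\le0$ for all $i$. Then*

$$\|x_{(i)}\|\le\|x_{(0)}\|+(2/\delta)^{n-1}.$$

*Proof.* Adjoin to $V$ the first $i$ steps $t_jv_{(j)}$. This changes neither $K_1=1$ nor any $\Psi_m$, and Theorem 6 applies to the enlarged set. By (6), $K_{m+1}\le(K_1+K_m)/\delta\le2K_m/\delta$ for $m\ge1$. Hence $K_n\le(2/\delta)^{n-1}$. □
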